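\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\def\va{{\bm{a}}}
\def\ve{{\bm{e}}}
\def\vg{{\bm{g}}}
\def\vq{{\bm{q}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\mA{{\bm{A}}}
\def\mB{{\bm{B}}}
\def\mG{{\bm{G}}}
\def\mH{{\bm{H}}}
\def\mI{{\bm{I}}}
\def\mM{{\bm{M}}}
\def\mP{{\bm{P}}}
\def\mX{{\bm{X}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Stop}{\bm{\Sigma}_{\mathrm{top}}}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Simplifying the Proof of Subspace Stabilization\\ under Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leading eigenspace of the Hessian of a neural network classifier often moves slowly during training. Liao and Kyrillidis account for this by approximating the eigenspace with the span of the centered class gradients, and their main theorem bounds the speed of this span under gradient flow. We prove that theorem, with the same hypotheses and constant, from two applications of the product rule and one trace inequality. Unlike the original proof and the classical argument of Golub and Pereyra, ours never solves for the derivative of the projector. It also avoids an invalid step in the original proof. We then give a short proof of the companion bound in terms of the bulk of the Hessian, obtain a lower bound on the speed, and show that the constant in the main theorem is optimal.
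\end{abstract}

\section{Introduction}
The curvature of a neural network loss tends to concentrate in a few directions. The Hessian spectrum typically consists of a bulk near zero and a small number of outliers \cite{sagun}, and in classification the outliers can be traced to the class structure of the data \cite{papyan}. Gur-Ari, Roberts and Dyer \cite{gurari} observed that the corresponding eigenspace is approximately preserved over long stretches of training.

Liao and Kyrillidis \cite{lk} recently proposed a mechanism for this persistence. In those of their $C$-class experiments where stabilization occurs, the top $C-1$ eigenvectors of both the Hessian and the gradient covariance span nearly the same space as the centered class gradients. Their main theorem \cite[Theorem 1]{lk} bounds the speed $\norm{\dot{\mP}}_F$ of the orthogonal projector $\mP$ onto this space. A second result \cite[Theorem 2]{lk} controls the terms of the bound through the bulk of the Hessian.

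The proof in \cite{lk} differentiates an inverse Gram matrix to obtain a formula for $\dot{\mP}$, and then estimates that formula. The formula goes back to Golub and Pereyra \cite{gp}, whose derivation is shorter. One could also start from a perturbation bound for two distinct subspaces \cite{di,vl,xu} and pass to a limit. Each of these routes establishes more than the theorem needs: either the whole matrix $\dot{\mP}$ or an estimate for finite displacements.

We show that \textit{it is enough to know how $\dot{\mP}$ acts on the spanning vectors}. The product rule gives this action directly, and one trace inequality converts it into the bound. The ingredients are classical, and Section~\ref{sec:compare} credits each of them. Our contributions are the following:
\begin{itemize}
\item We prove the main theorem of \cite{lk} at full strength in a few lines, with no auxiliary lemma, pseudoinverse, derivative of an inverse, or limiting argument.
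\item We prove both estimates of its companion theorem by one argument, without the block decomposition or the matrix Cauchy--Schwarz lemma used in \cite{lk}.
\item We read off from the proof a two-sided estimate of the speed and a case of equality in the main theorem.
\end{itemize}

\textbf{Notations.} Vectors and matrices are set in bold, and a dot denotes a time derivative. We write $\norm{\cdot}_2$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\ve_i$ for the standard basis vectors. The eigenvalues of a symmetric matrix are $\lambda_1\geq\lambda_2\geq\cdots\geq\lambda_{\min}$, and $\mA\preceq\mB$ means that $\mB-\mA$ is positive semi-definite. For an $r\times p$ matrix with $r\leq p$, $\sigma_{\min}$ is the least of its $r$ singular values.

\section{Which Subspace Is Being Tracked?}\label{sec:setup}
We use the setting of \cite{lk}. There are $n$ training samples in $C\geq2$ classes, and class $c$ has $n_c\geq1$ samples and weight $w_c=n_c/n$. Let $\mathcal{L}_c(\bm{\theta})$ be the mean cross-entropy loss on class $c$ at the parameter $\bm{\theta}\in\R^p$, so that the training loss is $\mathcal{L}=\sum_c w_c\mathcal{L}_c$. Put
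\[
\vg_c=\nabla\mathcal{L}_c,\qquad \mH_c=\nabla^2\mathcal{L}_c,\qquad
\vg=\sum_{c=1}^Cw_c\vg_c,\qquad \mH=\sum_{c=1}^Cw_c\mH_c,\qquad \va_c=\vg_c-\vg.
\]
All quantities are evaluated along the gradient flow $\dot{\bm{\theta}}=-\vg$, at a time $t$ that we suppress. As in \cite{lk}, the class losses are taken to be twice differentiable at $\bm{\theta}(t)$, and the centered class gradients $\va_1,\dots,\va_C$ are assumed to span a space of dimension $C-1$.

Since $\sum_cw_c\va_c=\bm{0}$, the vectors $\va_1,\dots,\va_{C-1}$ form a basis of this space. Let $\mG\in\R^{(C-1)\times p}$ have them as its rows. The orthogonal projector onto the space is
\begin{equation}\label{eq:P}
\mP=\mG^\top(\mG\mG^\top)^{-1}\mG.
\end{equation}
Its entries are rational functions of those of $\mG$ with nonzero denominator, so $\dot{\mP}$ exists. We make no other use of (\ref{eq:P}).

\section{Stabilization of the Span of Centered Class Gradients}
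\subsection{Bounding the Speed of the Subspace}
The outer inequality below is exactly \cite[Theorem 1]{lk}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup},
\begin{align*}
\norm{\dot{\mP}}_F^2
&\leq\frac{2}{\sigma_{\min}(\mG)^2}\sum_{c=1}^{C-1}\norm{(\mI-\mP)(\mH-\mH_c)\vg}_2^2\\
&\leq\frac{4}{\sigma_{\min}(\mG)^2}\paren{(C-1)\norm{(\mI-\mP)\mH\vg}_2^2+\sum_{c=1}^{C-1}\norm{(\mI-\mP)\mH_c\vg}_2^2}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The idea is to write the squared speed as $2\Tr(\dot{\mP}\mP\dot{\mP})$ and to replace the middle factor by the larger matrix $\mG^\top\mG/\sigma_{\min}(\mG)^2$. After this replacement $\dot{\mP}$ appears only through the vectors $\dot{\mP}\va_c$, which are found by differentiating $\mP\va_c=\va_c$.

The link with the bulk of the Hessian comes from the next statement, which is \cite[Theorem 2]{lk}.\footnote{The condition $\nu\geq0$ is implicit in \cite{lk}. Without it, $\mH_c=\mI$, $\nu=-1$ and $\varepsilon=1$ would be a counterexample whenever $\mP\neq\mI$. Theorems 3 and 4 of \cite{lk} make a comparison with the subspace of \cite{papyan} at a fixed parameter. They play no role in the dynamics and are not treated here.}

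\begin{theorem}\label{thm:bulk}
Let $\nu\geq0$ satisfy $\mH_c\succeq-\nu\mI$ for every $c$, and let $\varepsilon\geq\norm{(\mI-\mP)\mH(\mI-\mP)}_2$. Set $\rho=\sqrt{(\varepsilon+\nu)(\norm{\mH}_2+\nu)}$. Then $\mH\succeq-\nu\mI$, and for every $c$,
\[
\norm{(\mI-\mP)\mH}_2\leq2\rho,\qquad \norm{(\mI-\mP)\mH_c}_2\leq\frac{2n}{n_c}\rho.
\]
\end{theorem}

Thus a small bulk and mild negative curvature make the projected Hessians in Theorem~\ref{thm:main} small relative to $\norm{\mH}_2$. Appendix~\ref{app:bulk} derives both estimates from the inequality $\mM^2\preceq\norm{\mM}_2\mM$ for positive semi-definite $\mM$.

\subsection{Comparing with Earlier Arguments}\label{sec:compare}
\textbf{The original proof.} The argument in \cite[Appendix B]{lk} differentiates the three factors in (\ref{eq:P}) and regroups the resulting terms into
\begin{equation}\label{eq:gp}
\dot{\mP}=\mX+\mX^\top,\qquad \mX=(\mI-\mP)\dot{\mG}^\top(\mG\mG^\top)^{-1}\mG.
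\end{equation}
It then uses $\norm{\dot{\mP}}_F\leq2\norm{\mX}_F$ and bounds $\mX$ factor by factor. Its last estimate applies $\norm{\vu-\vv}_2^2\leq\norm{\vu}_2^2+\norm{\vv}_2^2$, which lacks a factor of $2$; Appendix~\ref{app:sharp} gives an instance where this step fails. With the factor restored, that argument gives the constant $8$. Theorem~\ref{thm:main} confirms that the stated constant $4$ is nevertheless correct.

\textbf{The Golub--Pereyra route.} Differentiating $\mP^2=\mP$ and $\mP\mG^\top=\mG^\top$ is the idea of Golub and Pereyra \cite{gp}, and we take it from them. They go on to multiply by a pseudoinverse, transpose, and assemble (\ref{eq:gp}). To get from there to Theorem~\ref{thm:main}, one checks that $\mX$ and $\mX^\top$ are orthogonal, applies a mixed Frobenius and operator norm inequality, and evaluates the norm of the pseudoinverse. In our proof, a single comparison under the trace replaces everything after the two differentiations.

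\textbf{The perturbation route.} If $\mG'$ is a second matrix of the same size and rank, with row-space projector $\mP'$, then \cite[Theorem 3.3]{xu} gives
\[
\sigma_{\min}(\mG)^2\norm{\mP'-\mP}_F^2\leq2\norm{(\mI-\mP')(\mG'-\mG)^\top}_F^2.
\]
This is proved by block computations in the singular bases of both matrices; see \cite{di} for related bounds. Dividing by the squared time step and taking a limit yields the first inequality of Theorem~\ref{thm:main}. So the matrix inequality behind the theorem is known, and what we offer is a shorter derivation. Our trace comparison is an infinitesimal counterpart of the curvature lemma of Vu and Lei \cite[Lemma 4.2]{vl}, which bounds a squared subspace distance by a trace divided by an eigengap. Applying the comparison directly to $\dot{\mP}$ removes both the second subspace and the limit.

\section{Tightness of the Stabilization Bound}
Because the proof inverts nothing, it also works for a linearly dependent spanning set. We can therefore treat all $C$ classes alike and replace $\mG^\top\mG$ by the between-class covariance $\Stop=\sum_{c=1}^Cw_c\va_c\va_c^\top$ of \cite{lk}. The trace comparison can also be made in either direction.

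\begin{proposition}\label{prop:two}
Let $V=\sum_{c=1}^Cw_c\norm{(\mI-\mP)(\mH-\mH_c)\vg}_2^2$. In the setting of Section~\ref{sec:setup},
\[
\frac{2V}{\lambda_1(\Stop)}\leq\norm{\dot{\mP}}_F^2\leq\frac{2V}{\lambda_{C-1}(\Stop)}.
\]
\end{proposition}

Here $V$ is the variance across classes of the vectors $(\mI-\mP)\mH_c\vg$. In particular, $\dot{\mP}$ vanishes exactly when these vectors agree, however large they are. The two bounds coincide when the nonzero eigenvalues of $\Stop$ are equal. A similar choice of $\mG$ produces equality in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
For every $C\geq2$ there are a smooth model, a training set and an initial parameter for which all three expressions in Theorem~\ref{thm:main} equal $8(C-1)$ at $t=0$. Hence the constant $4$ cannot be decreased.
\end{proposition}

\section{Conclusion}
The speed bound of Liao and Kyrillidis follows from three properties of the projector: it is idempotent, it fixes the centered class gradients, and it is dominated by $\mG^\top\mG/\sigma_{\min}(\mG)^2$. Using these directly shortens the proof and gives the optimal constant.

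Like the theorems of \cite{lk} that we reprove, our results concern the span of the centered class gradients. They do not settle $i)$ when this span provably approximates the top eigenspace of the Hessian, or $ii)$ why training separates the outlier eigenvalues from the bulk. Both questions are raised in \cite{lk}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Differentiating $\mP=\mP^2$ and $\mP\va_c=\va_c$ along $\dot{\bm{\theta}}=-\vg$ gives
\begin{equation}\label{eq:product}
\dot{\mP}=\dot{\mP}\mP+\mP\dot{\mP},\qquad
\dot{\mP}\va_c=(\mI-\mP)\dot{\va}_c=(\mI-\mP)(\mH-\mH_c)\vg.
\end{equation}
Let $\sigma=\sigma_{\min}(\mG)$. The matrix $\mG^\top\mG=\sum_{c<C}\va_c\va_c^\top$ has the same range as $\mP$, and its nonzero eigenvalues are at least $\sigma^2$. Hence $\mP\preceq\sigma^{-2}\sum_{c<C}\va_c\va_c^\top$. Since $\dot{\mP}$ is symmetric,
\begin{equation}\label{eq:chain}
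\norm{\dot{\mP}}_F^2
=\Tr\big(\dot{\mP}(\dot{\mP}\mP+\mP\dot{\mP})\big)
=2\Tr(\dot{\mP}\mP\dot{\mP})
\leq\frac{2}{\sigma^2}\sum_{c=1}^{C-1}\norm{\dot{\mP}\va_c}_2^2.
\end{equation}
Substituting $\dot{\mP}\va_c$ from (\ref{eq:product}) gives the first inequality. The second follows from $\norm{\vu-\vv}_2^2\leq2\norm{\vu}_2^2+2\norm{\vv}_2^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bulk}}\label{app:bulk}
\begin{proof}
Every summand of $\mH+\nu\mI=\sum_cw_c(\mH_c+\nu\mI)$ is positive semi-definite. So for $(\mA,w)=(\mH,1)$ and for $(\mA,w)=(\mH_c,w_c)$,
\[
\bm{0}\preceq\mM:=\mA+\nu\mI\preceq w^{-1}(\mH+\nu\mI).
\]
In particular $\mH\succeq-\nu\mI$. If $\mP\vq=\bm{0}$ and $\norm{\vq}_2\leq1$, then
\[
\norm{\mM\vq}_2^2\leq\norm{\mM}_2\,\vq^\top\mM\vq\leq\frac{\norm{\mH}_2+\nu}{w}\cdot\frac{\varepsilon+\nu}{w}=\frac{\rho^2}{w^2}.
\]
As $0\leq\nu\leq\rho$ and $w\leq1$, we get $\norm{\mA\vq}_2\leq\norm{\mM\vq}_2+\nu\leq2\rho/w$. The supremum of the left side over such $\vq$ is $\norm{\mA(\mI-\mP)}_2=\norm{(\mI-\mP)\mA}_2$.
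\end{proof}

\section{Proof of Proposition~\ref{prop:two}}
\begin{proof}
The second identity in (\ref{eq:product}) holds for all $C$ classes, so $\Tr(\dot{\mP}\Stop\dot{\mP})=V$. Since $\Stop$ is positive semi-definite and has the same range as $\mP$,
\[
\lambda_{C-1}(\Stop)\mP\preceq\Stop\preceq\lambda_1(\Stop)\mP.
\]
Multiply on both sides by $\dot{\mP}$, take traces, and use $\Tr(\dot{\mP}\mP\dot{\mP})=\frac12\norm{\dot{\mP}}_F^2$ from (\ref{eq:chain}).
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Take one sample per class, with distinct inputs. Write $\bm{\theta}=(u_1,\dots,u_{C-1},z)\in\R^C$, and near the origin prescribe
\[
\mathcal{L}_c=1+z-\frac{z^2}{2}+u_c\quad(c<C),\qquad
\mathcal{L}_C=1+z+\frac{(2C-1)z^2}{2}-\sum_{c<C}u_c.
\]
These functions are positive near the origin, so they can be realized as cross-entropy losses. On the sample of class $c$, let the $c$th logit be $\log\big((C-1)/(e^{\mathcal{L}_c}-1)\big)$ and let the other logits be $0$. The softmax probability of class $c$ is then $e^{-\mathcal{L}_c}$. A smooth cutoff extends the logits to all of $\R^C$.

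The mean loss near the origin is $\mathcal{L}=1+z+z^2/2$. At $\bm{\theta}(0)=\bm{0}$ we therefore have, for $c<C$,
\[
\vg=\ve_C,\qquad \va_c=\ve_c,\qquad \mH\vg=\ve_C,\qquad \mH_c\vg=-\ve_C.
\]
Thus $\sigma_{\min}(\mG)=1$ and $\mG^\top\mG=\mP=\mI-\ve_C\ve_C^\top$, so (\ref{eq:chain}) is an equality. By (\ref{eq:product}), $\dot{\mP}\va_c=2\ve_C$, and the first two expressions in Theorem~\ref{thm:main} equal $8(C-1)$. The third is $4\big((C-1)+(C-1)\big)=8(C-1)$.
\end{proof}

In this example, the step of \cite{lk} discussed in Section~\ref{sec:compare} would read $4(C-1)\leq2(C-1)$.

\end{document}
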